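# On global convergence and parameter selection of the DA-EM algorithm for clusters with separated covariance matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** EM algorithm; Deterministic annealing EM (DA-EM); Gaussian mixtures; Global convergence; Component splitting; Parameter selection

## Abstract

Deterministic annealing was added to the EM algorithm in order to avoid poor local optima. For Gaussian mixtures with learned covariance matrices, Yu, Chaomurilige and Yang found the temperature at which the one-cluster solution loses its stability. We show that the same local test, applied to each fitted component, decides global optimality for a nonparametric class of high-dimensional mixtures.

The data distribution has $k$ clusters, not necessarily Gaussian. In some common affine coordinates, each cluster satisfies a logarithmic Sobolev inequality with constant 1 and has a $K$-Lipschitz score. The cluster weights are at least $\pi_*$, and the covariance matrices differ by at least $\Delta$ in Frobenius norm. The means are arbitrary and may coincide. Suppose that the temperature satisfies $T\ge C_0$ and $T\log T\le \pi_*^2\Delta^2/C_0$, where $C_0$ depends only on $K$. Then the mass-constrained population DA-EM has exactly one fixed point that is stable against splitting, among mixtures with any number of components. This point is the unique global minimizer of the free energy, has exactly $k$ components, and recovers the clusters with an error exponentially small in $\Delta^2/T$. DA-EM with splitting, with its inner iterations run to a limit point, reaches it from every initialization in finitely many splitting rounds.

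We also obtain exactly $k$ distinct components at the split-stable fixed points of the Ueda–Nakano update and of the large-sample algorithm, under lower bounds on the fitted proportions. Examples show that the upper bound on $T$ is optimal up to a factor of order $\pi_*^{-1}\log T$, and that separated means cannot replace separated covariances.

## 1. Introduction

The EM algorithm of Dempster et al. [1] is the standard way to fit a Gaussian mixture, and its convergence has been studied since the work of Wu [2]. Xu et al. [3] and Daskalakis et al. [4] proved global convergence for two balanced components with known covariance. Jin et al. [5] showed that three equally weighted components already allow bad local maxima of the population likelihood. More recently, Zhou et al. [6] proved global convergence of an over-parameterized gradient EM for well-separated means, and Balanov and Bendory [7] proved it for univariate mixtures with free weights. These global results assume exactly Gaussian clusters with a known common covariance. Bing et al. [8] allowed an unknown common covariance, but required a good initialization.

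Deterministic annealing is meant to remove the dependence on initial values. In the mass-constrained form described by Rose [9], components split at critical temperatures. Ueda and Nakano [10] introduced the DA-EM algorithm, and Kloppenburg and Tavan [11] studied annealing for normal mixtures with adaptive covariances. Lartigue et al. [12] proved convergence of tempered EM to stationary points. Yu et al. [13] computed the Jacobian matrix of DA-EM at the mass center, where all components coincide. They found the inverse temperature $\beta_{\rm bound}$ below which this point is linearly stable. Their rule tells when the algorithm can leave one bad fixed point. It leaves open whether the algorithm then finds a good one, and at which temperatures.

In this paper, we answer these questions when the clusters have sufficiently different covariance matrices. We assume that the clusters are smooth and log-Sobolev with condition number $K$, as stated in Assumption A, and that $T=1/\beta$ satisfies

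$$T\ge C_0,\qquad T\log T\le \pi_*^2\Delta^2/C_0 . \tag{1}$$

Here $\pi_*$ is the smallest cluster weight, $\Delta$ is the smallest Frobenius distance between cluster covariances, and $C_0$ depends only on $K$. For the mass-constrained population DA-EM, we prove the following.

> A fixed point is the global optimum if and only if each of its components passes the stability test of [13]. The optimum has one component per cluster, and repeated splitting of the components that fail the test reaches it from every initialization.

All proportions, means and covariances are learned, and the number of clusters is not supplied. No separation of the means is needed. The constant $C_0$ does not depend on the dimension, the number of clusters, or the number of fitted components. The exact count holds although the Gaussian model is misspecified, a situation in which Bayesian finite mixtures are known to overcount [14]. Since $\Delta^2$ is at most the dimension, the result concerns high-dimensional data.

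Three earlier ideas enter the proof. Second-order conditions for splitting a component appear in Rose [9] and Fukumizu et al. [15]. Diakonikolas et al. [16] used bounded variance of whitened quadratic forms to certify closeness of covariances. They obtained a polynomial-time filtering algorithm, unrelated to EM, that clusters Gaussians separated in relative Frobenius norm. Finally, global optimality is certified by the gradient function of Lindsay [17]. The main new steps are a Fisher information inequality valid at every fixed point (Lemma 3), and an entropy argument showing that split-stable components mix clusters only in exponentially small proportions (Lemma 4).

Section 2 describes the algorithm and the assumptions. Section 3 proves the convergence theorems and the rule (1). Section 4 gives examples on the role of the assumptions, and Section 5 concludes.

## 2. The DA-EM algorithm for Gaussian mixtures

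Let $P$ be the data distribution on $\mathbb R^s$. For a law $\nu$ with nonsingular covariance, $N[\nu]$ denotes the Gaussian density with the same mean and covariance. A *quadratic* is a polynomial of degree at most two, so $E_\nu q=E_{N[\nu]}q$ for every quadratic $q$. We write $\|q\|_f=(E_fq^2)^{1/2}$.

A *configuration* $G$ consists of any finite number $c$ of nondegenerate Gaussian densities $f_i=N(\mu_i,\Sigma_i)$, with proportions $\alpha_i>0$ that sum to one. For $T=1/\beta\ge1$, the E-step and M-step are

$$z_i=\frac{a_if_i^\beta}{Z},\qquad Z=\sum_{i=1}^c a_if_i^\beta, \tag{2}$$

$$\alpha_i^+=E_Pz_i,\qquad \nu_i=\frac{z_iP}{\alpha_i^+},\qquad f_i^+=N[\nu_i]. \tag{3}$$

The *mass-constrained* DA-EM takes $a_i=\alpha_i$. The *Ueda–Nakano* DA-EM, studied in [13], takes $a_i=\alpha_i^\beta/\sum_l\alpha_l^\beta$. Both become EM at $\beta=1$.

Unless stated otherwise we use the mass-constrained form. It is unchanged when a component is replaced by two copies of half the weight, so we identify configurations that agree after equal Gaussians are merged. Its free energy is

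$$F(G)=-T\,E_P\log Z .$$

The *mass center* is the fixed point with the single component $N[P]$.

The *critical temperature* of a law $\nu$ is

$$\lambda(\nu)=\max_q\frac{\operatorname{Var}_\nu q}{\operatorname{Var}_{N[\nu]}q}, \tag{4}$$

where $q$ ranges over nonconstant quadratics. If $y$ is the variable $x$ standardized by the mean and covariance of $\nu$, then $\lambda(\nu)$ is the largest eigenvalue of the covariance of

$$\xi=\big(y,\ (yy^T-I_s)/\sqrt2\big)$$

under $\nu$. For an empirical distribution, $1/\lambda(\nu)$ is the bound $\beta_{\rm bound}$ of [13].

The same quantity applies to each component of a fixed point. Duplicate component $i$ and perturb the two posteriors to $z_i(1\pm tq)/2$, where $E_{\nu_i}q=0$. The linearization of (2)–(3) sends $q$ to $\beta E_{\nu_i}[q\xi]\cdot\xi$, and its largest eigenvalue is $\beta\lambda_i$, where $\lambda_i=\lambda(\nu_i)$. We call a fixed point *split-stable* if $\lambda_i\le T$ for all $i$. We measure its instability by

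$$U(G)=\sum_i\alpha_i(\beta\lambda_i-1)_+ .$$

**DA-EM algorithm with splitting, at the final temperature $T$**

1. Start from any configuration, such as the mass center or the output of any cooling schedule.
2. Iterate (2)–(3) and pass to a limit point. Discard components whose proportions tend to zero, and merge equal components.
3. If $\lambda_i\le T$ for all $i$, stop.
4. For each $i$ with $\lambda_i>T$, take a maximizer $q_i$ in (4) with $E_{f_i}q_i=0$ and $\|q_i\|_{f_i}=1$. Replace $f_i$ by the two Gaussians proportional to $f_ie^{\pm tq_i}$, each with proportion $\alpha_i/2$. Choose the common step $t\in[0,1/4]$ to minimize $F$, and return to step 2.

We study this algorithm on the following data distributions.

**Assumption A.** $P=\sum_{j=1}^k\pi_jP_j$ with $\pi_*=\min_j\pi_j>0$. Each $P_j$ has a density $e^{-V_j}$ with $V_j\in C^2$ and $\|\nabla^2V_j\|_{\rm op}\le K$, where $K\ge1$. Each $P_j$ satisfies the logarithmic Sobolev inequality

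$$\mathrm{KL}(\nu\|P_j)\le\tfrac12E_\nu\Big|\nabla\log\frac{d\nu}{dP_j}\Big|^2 . \tag{5}$$

The algorithm is affine equivariant. Hence the assumption only needs to hold in some affine coordinates, which need not be known. By the Bakry–Émery criterion [18], it holds whenever $I_s\preceq\nabla^2V_j\preceq KI_s$. In particular, it holds for Gaussian clusters with covariances between $K^{-1}I_s$ and $I_s$.

We write $g_j=N[P_j]=N(m_j,S_j)$ and $\|q\|_j=\|q\|_{g_j}$, and we set

$$\Delta=\min_{j\ne l}\|S_j-S_l\|_F .$$

## 3. Convergence theorems and parameter selection of the DA-EM

We use the following known consequences of (5), where $W_2$ is the quadratic Wasserstein distance.

**Consequences of the logarithmic Sobolev inequality** (Otto and Villani [19]; Bakry et al. [18, Chapters 5 and 9]). *If $P_j$ satisfies (5), then $W_2^2(\nu,P_j)\le2\,\mathrm{KL}(\nu\|P_j)$ for all $\nu$. Moreover, the Poincaré inequality $\operatorname{Var}_{P_j}u\le E_{P_j}|\nabla u|^2$ holds for smooth $u$, and $E_{P_j}e^{a|x|^2}<\infty$ for $a<1/2$.*

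Integration by parts gives $E_{P_j}\nabla V_j\nabla V_j^T=E_{P_j}\nabla^2V_j\preceq KI_s$. The Cramér–Rao and Poincaré inequalities then give $K^{-1}I_s\preceq S_j\preceq I_s$. Consequently,

$$\|S_j-S_l\|_F\le\|S_j^{-1}-S_l^{-1}\|_F\le K^2\|S_j-S_l\|_F . \tag{6}$$

**Conventions.** In this section, Assumption A and (1) are in force and $k\ge2$. The letter $C$ denotes a positive constant that depends only on $K$ and may change from line to line. It never depends on $C_0$, which is chosen last and sufficiently large.

The letter $\eta$ denotes a nonnegative number that is at most $\exp(-\Delta^2/(CT))$. By (1), $\Delta^2/T\ge(C_0/2)\log(T/\pi_*)$. Hence $\eta$ multiplied by $C$ and by a fixed power of $T\Delta/\pi_*$ is again of type $\eta$. We also use $k\le1/\pi_*$.

We first collect some facts about Gaussians. Let $b(f,g)=-\log\int\sqrt{fg}$. Let $\Omega(\Sigma)$ be obtained from $\Sigma^{-1}$ by lowering every eigenvalue above $4K$ to $4K$, so that $\Omega(S_j)=S_j^{-1}$.

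**Lemma 1.** *Let $f=N(\mu,\Sigma)$, $g=N(m,S)$ and $\kappa=\mathrm{KL}(g\|f)$. Let $\vartheta_r$ be the eigenvalues of $\Sigma^{-1}S$.*

*(a) $\|\log(g/f)\|_g\le C(\sqrt\kappa+\kappa)$, and $\|q\|_g\le C(1+\kappa)\|q\|_f$ for every quadratic $q$.*

*(b) If $b(f,g)\le1$, then $\kappa\le C$ and all $\vartheta_r$ lie in $[1/C,C]$.*

*(c) $\|\Omega(\Sigma)-\Omega(S)\|_F^2\le C\sum_r\min\{1,(\vartheta_r-1)^2\}\le C\,b(f,g)$.*

*(d) $\|\Omega(\Sigma)-\Omega(S)\|_F\le C\,W_2(\nu,\nu')$ for any laws $\nu,\nu'$ with covariances $\Sigma,S$.*

**Proof.** In affine coordinates where $f=N(0,I_s)$ and $g=N(v,\operatorname{diag}\vartheta)$,

$$2\kappa=\sum_r(v_r^2+\vartheta_r-1-\log\vartheta_r),\qquad b(f,g)=\sum_r\Big[\frac{v_r^2}{4(1+\vartheta_r)}+\frac12\log\frac{1+\vartheta_r}{2\sqrt{\vartheta_r}}\Big]. \tag{7}$$

Termwise comparison gives (b) and the second inequality of (c).

For (a), put $\vartheta^*=\max(1,\max_r\vartheta_r)$. Then $\vartheta^*\le C(1+\kappa)$, $|v|^2\le2\kappa$ and $\sum_r(\vartheta_r-1)^2\le4\vartheta^*\kappa$. Under $g$, the function $\log(g/f)$ has mean $\kappa$ and variance $\frac12\sum_r(\vartheta_r-1)^2+\sum_r\vartheta_rv_r^2$. This gives the first claim.

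For the second, write $q=q_0+u\cdot y+\langle A,yy^T-I_s\rangle$ with $A$ symmetric. Then $\|q\|_f^2=q_0^2+|u|^2+2\|A\|_F^2$, and the claim follows from

$$E_gq=q_0+u\cdot v+\langle A,\operatorname{diag}\vartheta-I_s+vv^T\rangle,\qquad \operatorname{Var}_gq\le\vartheta^*|u+2Av|^2+2\vartheta^{*2}\|A\|_F^2 .$$

For (c) and (d), return to the original coordinates and put $R_\Sigma=(I_s+\Sigma)^{-1}$. The matrix $\Omega(\Sigma)$ is obtained from $R_\Sigma$ by the $(1+4K)^2$-Lipschitz function $\min\{t/(1-t),4K\}$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm. So it suffices to bound $R_S-R_\Sigma=R_S(\Sigma-S)R_\Sigma$.

Write $\Sigma=AA^T$ and $S=A\operatorname{diag}(\vartheta)A^T$. Let $S'$ result from replacing by 1 the $n_0$ eigenvalues $\vartheta_r$ outside $[1/2,3/2]$. The matrix $R_S-R_{S'}$ has rank at most $n_0$ and operator norm at most 1. Also $\|R_\Sigma A\|_{\rm op}\le1$ and $\|R_{S'}A\|_{\rm op}\le1$, since $\Sigma\preceq2S'$. Thus $\|R_{S'}-R_\Sigma\|_F^2$ is at most the sum of $(\vartheta_r-1)^2$ over the remaining eigenvalues. This proves (c).

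For (d), let $(X,Y)$ be an optimal coupling after centering. Then

$$\Sigma-S=E(X-Y)X^T+EY(X-Y)^T .$$

The vectors $R_\Sigma X$ and $R_SY$ have covariance at most $I_s/4$. Applying $\|EUW^T\|_F^2\le E|U|^2\,\|EWW^T\|_{\rm op}$ to both terms gives $\|R_S-R_\Sigma\|_F^2\le E|X-Y|^2$. □

The next lemma lets us estimate exponentials of quadratics on a cluster by Gaussian integrals.

**Lemma 2.** *There is $\tau=\tau(K)$ such that, for every $j$ and every $\nu$ with finite divergence from $P_j$,*

$$\mathrm{KL}(N[\nu]\|g_j)\le\tau\,\mathrm{KL}(\nu\|P_j). \tag{8}$$

*Consequently, for all Gaussians $f$ and quadratics $q$,*

$$E_{P_j}(f/g_j)^t\le e^{-2t\,b(f,g_j)}\ \text{ if }0<t\le\tfrac1{2\tau},\qquad E_{P_j}e^q\le e^{2\|q\|_j}\ \text{ if }\|q\|_j\le\tfrac1{4\tau}. \tag{9}$$

*In particular, $E_{P_j}q^8\le C\|q\|_j^8$ for every quadratic $q$. Moreover, $P_j$ has a bounded density.*

**Proof.** Standardize $P_j$. In the new coordinates $\nabla^2V_j\preceq KI_s$ and $W_2^2(\nu,P_j)\le2K\,\mathrm{KL}(\nu\|P_j)$. Let $\nu$ have mean $v$ and covariance eigenvalues $\vartheta_r$. Comparing standard deviations in an eigenbasis gives the bound of Gelbrich [20],

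$$|v|^2+\sum_r(\sqrt{\vartheta_r}-1)^2\le W_2^2(\nu,P_j).$$

For $\vartheta\ge(eK)^{-2}$, we have $\vartheta-1-\log\vartheta\le(\vartheta-1)^2/\vartheta\le(1+eK)^2(\sqrt\vartheta-1)^2$.

Let $\mathcal E$ be the span of the eigenvectors with $\vartheta_r<(eK)^{-2}$. The density $p_j$ satisfies

$$p_j(x+u)+p_j(x-u)\ge2p_j(x)e^{-K|u|^2/2}.$$

Integrate over $u\in\mathcal E$ and over $x$ in a translate of $\mathcal E^\perp$. This shows that the marginal density of $P_j$ on $\mathcal E$ is at most $(K/2\pi)^{\dim\mathcal E/2}$. The same argument on $\mathbb R^s$ shows that $p_j$ is bounded. By data processing and the maximum entropy property of Gaussians,

$$\mathrm{KL}(\nu\|P_j)\ge\frac12\sum_{\vartheta_r<(eK)^{-2}}\log\frac1{eK\vartheta_r}\ge\frac14\sum_{\vartheta_r<(eK)^{-2}}(\vartheta_r-1-\log\vartheta_r).$$

So (8) holds with $\tau=K(1+eK)^2+2$.

The Gibbs variational formula and (8) give

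$$\log E_{P_j}e^q=\sup_\nu\{E_\nu q-\mathrm{KL}(\nu\|P_j)\}\le\sup_N\{E_Nq-\tau^{-1}\mathrm{KL}(N\|g_j)\}\le\tau^{-1}\log E_{g_j}e^{\tau q},$$

where $N$ ranges over Gaussians. Taking $q=t\log(f/g_j)$ and using Jensen's inequality proves the first part of (9).

For the second part, diagonalize $q=q_0+\sum_r[A_r(y_r^2-1)+u_ry_r]$. If $\|q\|_j\le1/4$, then

$$\log E_{g_j}e^q=q_0+\sum_r\Big[-A_r-\tfrac12\log(1-2A_r)+\frac{u_r^2}{2(1-2A_r)}\Big]\le\|q\|_j+\|q\|_j^2 . \tag{10}$$

Apply this to $\tau q$. The moment bound follows by using $\pm q/(4\tau\|q\|_j)$ in (9). □

We now consider a fixed point of either form of DA-EM. Draw a cluster label $J$ with probabilities $\pi_j$, then $X\sim P_J$, and then a component label $I$ with probabilities $z_i(X)$. Put

$$\gamma_{ij}=\Pr(I=i,J=j),\qquad w_{ij}=\gamma_{ij}/\alpha_i,\qquad \nu_{ij}=\pi_jz_iP_j/\gamma_{ij}.$$

Thus $\nu_i=\sum_jw_{ij}\nu_{ij}$. With $y=\Sigma_i^{-1/2}(x-\mu_i)$, let $v_{ij}=E_{\nu_{ij}}y$ and $M_{ij}=E_{\nu_{ij}}yy^T$. Let $\psi(t)=t^2$ for $|t|\le1$ and $\psi(t)=2|t|-1$ otherwise. With $\Omega_i=\Omega(\Sigma_i)$, define

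$$\varphi_{ij}=|v_{ij}|^2+\operatorname{tr}\psi(M_{ij}-I_s),\qquad B_{ij}=E_{\nu_{ij}}|\nabla\log z_i|^2,$$

$$d_{ij}^2=\|\Omega_i-S_j^{-1}\|_F^2+(m_j-\mu_i)^T\Omega_i(m_j-\mu_i).$$

Let $\Phi$, $B$ and $D$ be the averages of $\varphi_{ij}$, $B_{ij}$ and $d_{ij}^2$ with weights $\gamma_{ij}$. Here $\Phi$ measures how much the components mix different clusters, $B$ measures how much they cut single clusters, and $D$ measures the parameter error. By (5),

$$W_2^2(\nu_{ij},P_j)\le2\,\mathrm{KL}(\nu_{ij}\|P_j)\le B_{ij}. \tag{11}$$

Finally, let $L_j=\log g_j-T\log(Z/\pi_j)$. The following lemma uses neither stability nor separation.

**Lemma 3.** *At every fixed point of either form of DA-EM,*

$$T^2B+D+\sum_j\pi_j\operatorname{Var}_{P_j}L_j\le C\,\Phi . \tag{12}$$

**Proof.** For a matrix $Y$, let $\theta(Y)$ be the sum of $\min(1,\sigma^2)$ over its singular values $\sigma$. By the Eckart–Young theorem, $\theta(Y)=\min_R(\operatorname{rank}R+\|Y-R\|_F^2)$. Hence $\theta(Y+Y')\le2\theta(Y)+2\theta(Y')$, and so

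$$\theta(M_{ij}-v_{ij}v_{ij}^T-I_s)\le2\varphi_{ij}.$$

Compare $\Sigma_i$ with the covariance of $\nu_{ij}$ by Lemma 1(c), and compare that covariance with $S_j$ by Lemma 1(d) and (11). For the means, write

$$m_j-\mu_i=(m_j-E_{\nu_{ij}}x)+\Sigma_i^{1/2}v_{ij},$$

and use $\Omega_i\preceq4KI_s$ and $\Omega_i\preceq\Sigma_i^{-1}$. We obtain

$$d_{ij}^2\le C(\varphi_{ij}+B_{ij}). \tag{13}$$

We next control the small eigenvalues of $\Sigma_i$, which $\Omega_i$ ignores. Condition on $I=i$, and use an eigenbasis of $\Sigma_i$ with eigenvalues $\sigma_r^2$. Given $J=j$, couple $X\sim\nu_{ij}$ optimally with $Y\sim P_j$, and put

$$\zeta=\nabla V_J(X)-\nabla V_J(Y)-\nabla\log z_i(X).$$

Integration by parts under each $\nu_{ij}$ gives

$$E\big[(X-\mu_i)_r\,(\partial_rV_J(Y)+\zeta_r)\big]=1.$$

There are no boundary terms, because the scores grow at most linearly and all moments are finite. The Cauchy–Schwarz inequality gives $\sigma_r^{-1}\le\sqrt K+(E\zeta_r^2)^{1/2}$. If $\sigma_r^{-2}>4K$, it follows that $\sigma_r^{-2}\le4E\zeta_r^2$. By (11),

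$$E_{\nu_i}|(\Sigma_i^{-1}-\Omega_i)(x-\mu_i)|^2\le\sum_{\sigma_r^{-2}>4K}\sigma_r^{-2}\le4(K+1)^2\sum_jw_{ij}B_{ij}. \tag{14}$$

Put $u_i=\nabla\log f_i$ and $H_{ij}(x)=S_j^{-1}(x-m_j)-\Omega_i(x-\mu_i)$. Then

$$u_i-\nabla\log g_j=H_{ij}-(\Sigma_i^{-1}-\Omega_i)(x-\mu_i).$$

The field $H_{ij}$ is $4K$-Lipschitz, and $E_{P_j}|H_{ij}|^2\le4Kd_{ij}^2$. So $E_{\nu_{ij}}|H_{ij}|^2\le C(d_{ij}^2+B_{ij})$ by (11). Together with (13) and (14), this gives

$$E|u_I(X)-\nabla\log g_J(X)|^2\le C(\Phi+B).$$

The conditional mean of $u_I(X)$ given $(X,J)$ is $\bar u=\sum_iz_iu_i$. From (2), we have $\nabla\log z_i=\beta(u_i-\bar u)$ and $\nabla L_j=\nabla\log g_j-\bar u$. Therefore

$$T^2B+\sum_j\pi_jE_{P_j}|\nabla L_j|^2=E|u_I(X)-\nabla\log g_J(X)|^2\le C(\Phi+B).$$

Since $T\ge C_0$, the term $CB$ can be absorbed on the left. The Poincaré inequality and (13) complete the proof. □

The same proof applies to a single cluster, where $\Phi=0$. In that case $B=0$, so the mass center is the only fixed point for $T\ge C_0$, whatever the number of components.

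For several clusters, stability gives only a crude bound on $\Phi$. We next improve it to an exponentially small bound.

**Lemma 4.** *Consider a fixed point of either form with $U(G)\le\pi_*$ and $\max_i\log(\alpha_i/a_i)\le\Delta^2/(C_0T)$. Then $D\le\eta$.*

The second hypothesis is automatic in the mass-constrained form.

**Proof.** Put $\omega=\Delta^2/C_0$. By (1), we have $1\le T/\pi_*^2\le\omega$ and $T\log(T/\pi_*)\le2\omega$.

*Step 1: a crude bound.* Given $I=i$, the vector $\xi$ has mean zero, and its covariance with $1_{J=j}$ is $w_{ij}E_{\nu_{ij}}\xi$. Since $\varphi_{ij}\le2|E_{\nu_{ij}}\xi|^2$, the Cauchy–Schwarz inequality gives

$$w_{ij}\varphi_{ij}\le2\lambda_i(1-w_{ij}). \tag{15}$$

As $\sum_i\alpha_i\lambda_i\le2T$, we obtain $\Phi\le4kT\le4\pi_*\omega$.

Call $(i,j)$ a *minority pair* if $w_{ij}\le1/2$, and let $\varepsilon$ be the total $\gamma$-mass of these pairs. By (6),

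$$\Delta^2\le2d_{ij}^2+2d_{il}^2\qquad(j\ne l). \tag{16}$$

Multiplying by $\alpha_iw_{ij}w_{il}$ and summing gives $\Delta^2\sum_{i,j}\gamma_{ij}(1-w_{ij})\le4D$. By Lemma 3,

$$\varepsilon\le C\Phi/\Delta^2\le C\pi_*/C_0. \tag{17}$$

*Step 2: an entropy identity.* Put $\ell_j=E_{P_j}L_j$ and $\hat\ell_{ij}=E_{\nu_{ij}}L_j-\ell_j$, and let

$$\kappa_{ij}=E_{\nu_{ij}}\log(g_j/f_i)=\mathrm{KL}(N[\nu_{ij}]\|f_i)-\mathrm{KL}(N[\nu_{ij}]\|g_j).$$

Integrating the logarithm of $d\nu_{ij}/dP_j=\pi_ja_if_i^\beta/(\gamma_{ij}Z)$ against $\nu_{ij}$ gives

$$\kappa_{ij}+T\,\mathrm{KL}(\nu_{ij}\|P_j)=T\log\frac{a_i}{\gamma_{ij}}+\ell_j+\hat\ell_{ij}. \tag{18}$$

By Lemma 3, $\sum_{i,j}\gamma_{ij}\hat\ell_{ij}^2\le C\Phi$. For any set $\mathcal M$ of pairs with total mass $\gamma_{\mathcal M}$, the log-sum and Cauchy–Schwarz inequalities give

$$\sum_{\mathcal M}\gamma_{ij}\Big(T\log\frac{a_i}{\gamma_{ij}}+\hat\ell_{ij}\Big)\le T\gamma_{\mathcal M}\log\frac k{\gamma_{\mathcal M}}+C\sqrt{\gamma_{\mathcal M}\Phi}. \tag{19}$$

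The same holds with $\alpha_i$ in place of $a_i$.

*Step 3: comparison of two clusters within one component.* We claim that, if $w_{ij}>1/2$ and $l\ne j$, then

$$\kappa_{il}-\kappa_{ij}\ge\Delta^2/C-C(d_{ij}^2+B_{ij}+B_{il}). \tag{20}$$

Write $-\log f_i=\text{const}+Q+Q'$, where

$$Q=\tfrac12(x-\mu_i)^T\Omega_i(x-\mu_i),\qquad Q'=\tfrac12(x-\mu_i)^T(\Sigma_i^{-1}-\Omega_i)(x-\mu_i)\ge0.$$

We have $E_{\nu_{ij}}Q'\le2E_{\nu_i}Q'$, which is at most the number of truncated eigenvalues. This number is at most $d_{ij}^2$, since each such eigenvalue gives a diagonal entry of $\Omega_i-S_j^{-1}$ of size at least $3K$.

The quadratic $\log g_l+Q$ has gradient $-H_{il}$. By Taylor's formula along an optimal coupling, its expectations under $\nu_{il}$ and $P_l$ differ by at most $C(d_{il}\sqrt{B_{il}}+B_{il})$. The same holds with $j$ in place of $l$. Moreover,

$$2E_{P_l}(\log g_l+Q)=\text{const}+\operatorname{tr}(\Omega_iS_l)-\log\det S_l+2Q(m_l).$$

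The function $-\log\det$ is 1-strongly convex in Frobenius norm on $\{0\prec S\preceq I_s\}$. Therefore

$$
\begin{aligned}
2E_{P_l}(\log g_l+Q)-2E_{P_j}(\log g_j+Q)&\ge\tfrac12\|S_l-S_j\|_F^2-d_{ij}\|S_l-S_j\|_F+2Q(m_l)-d_{ij}^2\\
&\ge d_{il}^2/C-Cd_{ij}^2,
\end{aligned}
$$

where the last step uses (6). Half of $d_{il}^2/C$ absorbs the error $Cd_{il}\sqrt{B_{il}}$, at the cost of $CB_{il}$. Then (16) gives (20).

*Step 4: $\max_j\ell_j\le C\omega$.* Let $j$ maximize $\ell_j$, and put $\rho_i=\gamma_{ij}/\pi_j\le\alpha_i/\pi_*$. Under the probability $\rho$, the following hold.

- The event $w_{ij}\le1/2$ has probability at most $1/10$, by (17).
- The mean of $\lambda_i$ is at most $T+T\,U(G)/\pi_*\le2T$.
- The mean of $d_{ij}^2+T^2B_{ij}+\hat\ell_{ij}^2$ is at most $C\Phi/\pi_*\le C\omega$.

By Markov's inequality, there is a set $\mathcal G$ with $\rho(\mathcal G)\ge1/2$ on which

$$w_{ij}>\tfrac12,\qquad\lambda_i\le10T,\qquad d_{ij}^2+T^2B_{ij}+\hat\ell_{ij}^2\le C\omega .$$

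Suppose first that some $i\in\mathcal G$ has $1-w_{ij}\le1/(640T)$. Then (15) gives $\varphi_{ij}\le1/16$, so $\mathrm{KL}(N[\nu_{ij}]\|f_i)\le1$ by (7). Now (18), (11) and the hypothesis on $\alpha_i/a_i$ give

$$\ell_j\le1+TB_{ij}+T\log(\alpha_i/a_i)+|\hat\ell_{ij}|\le C\omega.$$

Otherwise, $\mathcal M=\{(i,l):i\in\mathcal G,\ l\ne j\}$ has mass $\gamma_{\mathcal M}\ge\pi_*/(1280T)$. Subtract (18) for $(i,j)$ from (18) for $(i,l)$. Using $\ell_l\le\ell_j$ and (20), we find on $\mathcal M$ that

$$\Delta^2/C\le C\omega+CB_{il}+T\log\frac{\alpha_i}{\gamma_{il}}+\hat\ell_{il}.$$

Average over $\mathcal M$ with weights $\gamma_{il}/\gamma_{\mathcal M}$. By (19), $B\le C\beta^2\Phi$ and $\Phi\le4kT$,

$$\Delta^2/C\le C\omega+\frac{CB}{\gamma_{\mathcal M}}+T\log\frac k{\gamma_{\mathcal M}}+C\sqrt{\frac\Phi{\gamma_{\mathcal M}}}\le C\omega .$$

This is impossible for large $C_0$. So the first case occurs.

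*Step 5: self-improvement.* For each $i$, the fixed-point equations give

$$\sum_jw_{ij}\,(v_{ij},\,M_{ij}-I_s)=0.$$

The function $(v,Y)\mapsto|v|^2+\operatorname{tr}\psi(Y)$ is convex, even and zero at the origin. Hence $w_{ij}>1/2$ implies $w_{ij}\varphi_{ij}\le\sum_{l\ne j}w_{il}\varphi_{il}$. The minority pairs therefore contribute at least half of $\Phi$.

Since $T\ge\tau$, inequality (8) shows that the left side of (18) is at least $\mathrm{KL}(N[\nu_{ij}]\|f_i)$. This divergence is at least $\frac12|v_{ij}|^2$, and also at least $\frac12\operatorname{tr}(M_{ij}-I_s-\log M_{ij})$. So it is at least $\varphi_{ij}/C$. Summing (18) over the minority pairs, and using (19) and Step 4, gives

$$\Phi\le C\Big(T\varepsilon\log\frac k\varepsilon+\varepsilon\omega+\sqrt{\varepsilon\Phi}\Big).$$

By (17), the last two terms contribute at most $C\Phi/C_0+C\Phi/\Delta$, which can be absorbed. Since $t\log(k/t)$ increases on $(0,1/e]$, we obtain

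$$1\le \frac{CT}{\Delta^2}\log\frac{k\Delta^2}{\Phi}.$$

Thus $\Phi\le k\Delta^2\exp(-\Delta^2/(CT))$, and Lemma 3 gives $D\le\eta$. □

Lemma 4 still allows many nearly equal components, as well as remote components of very small weight. The next lemma will exclude both. Let $\mathcal O_j$ be the set of Gaussians $f$ with $b(f,g_j)\le1$. By Lemma 1(c) and (6), every Gaussian $f$ satisfies

$$b(f,g_j)+b(f,g_l)\ge\Delta^2/C\qquad(j\ne l). \tag{21}$$

In particular, the sets $\mathcal O_j$ are disjoint.

**Lemma 5.** *Let $R_1,\dots,R_k$ be quadratics with $\|R_l\|_l\le1/2$, and define the measures $\hat P_l=g_l^{-\beta}e^{\beta R_l}P_l$.*

*(a) If a Gaussian $f$ lies in no $\mathcal O_j$, then $\sum_l\int f^\beta d\hat P_l<1$.*

*(b) If $f\in\mathcal O_j$, then every quadratic $q$ satisfies*

$$\int q^2f^\beta d\hat P_j\le C\|q\|_j^2,\qquad\sum_{l\ne j}\int q^2f^\beta d\hat P_l\le\eta\|q\|_j^2 .$$

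*(c) Let $f,f'\in\mathcal O_j$, and let $\nu$ be any law with $N[\nu]=f$. Suppose that $E_\nu[q^2(1+(f'/f)^\beta)]\le C'\|q\|_j^2$ for all quadratics $q$. Then*

$$E_\nu(f'/f)^\beta\le1-\beta(1-CC'\beta)\,\mathrm{KL}(f\|f').$$

**Proof.** Put $b_l=b(f,g_l)$.

(a) The Cauchy–Schwarz inequality and (9) give $\int f^\beta d\hat P_l\le e^{\beta(1-2b_l)}$. Every $b_l$ exceeds 1. By (21), all but the smallest are at least $\Delta^2/C$. So the sum is at most $e^{-\beta}+\eta<1$.

(b) Hölder's inequality with exponents $2,4,4$ and Lemma 2 give

$$\int q^2f^\beta d\hat P_l\le Ce^{-2\beta b_l}\|q\|_l^2 .$$

This settles $l=j$. For $l\ne j$, put $r^2=\|S_j-S_l\|_F^2+|m_j-m_l|^2\ge\Delta^2$. By (7), $\mathrm{KL}(g_l\|g_j)\le Cr^2$, so Lemma 1(a) gives $\|q\|_l\le Cr^2\|q\|_j$.

By Lemma 1(b), the covariance of $f$ is at most $CI_s$ and its mean is within $C$ of $m_j$. Then (7) and Lemma 1(c) give $b_l\ge r^2/C-C$. The claim follows from $r^4e^{-\beta r^2/C}\le CT^2e^{-\beta\Delta^2/(2C)}$.

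(c) Put $Q=\log(f'/f)$. By Lemma 1(a) and (b), the norms $\|\cdot\|_f$ and $\|\cdot\|_j$ are comparable on quadratics, and $\|Q\|_j\le C$. Hence $\mathrm{KL}(f\|f')\le C$. A second use of Lemma 1(a) gives $\|Q\|_j^2\le C\,\mathrm{KL}(f\|f')$. Now integrate

$$e^{\beta Q}\le1+\beta Q+\tfrac12\beta^2Q^2(1+e^{\beta Q})$$

against $\nu$, and use $E_\nu Q=-\mathrm{KL}(f\|f')$. □

The last two lemmas concern steps 2 and 4 of the algorithm, in the mass-constrained form. Let $p$ be the density of $P$, which is bounded by Lemma 2.

**Lemma 6.** *We have $F\ge-\log\sup p$. Every orbit of (2)–(3) has a subsequence along which the proportions converge and the Gaussians with positive limiting proportions converge. Each such limit is a fixed point, and its free energy is at most the initial one.*

**Proof.** Let $h$ denote differential entropy, and put

$$\hat F(G)=\sum_i\alpha_i^+\big[h(f_i^+)+T\,\mathrm{KL}(\nu_i\|P)\big].$$

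Each bracket is at least $h(\nu_i)+\mathrm{KL}(\nu_i\|P)\ge-\log\sup p$. Averaging the identity $-T\log Z=-\log f_i+T\log(z_i/\alpha_i)$ with weights $z_i$ gives

$$F(G)=\hat F(G)+T\,\mathrm{KL}(\alpha^+\|\alpha)+\sum_i\alpha_i^+\mathrm{KL}(f_i^+\|f_i). \tag{22}$$

Jensen's inequality gives $F(G^+)\le\hat F(G)$. So $F$ is bounded below and nonincreasing along the orbit, and the divergence terms in (22) tend to zero.

Take a subsequence on which the proportions converge. If the $i$th limit is $\alpha_i>0$, then eventually $f_i=N[\nu]$ for some $\nu\le2P/\alpha_i$. Such laws have uniformly bounded second moments, and give uniformly small mass to thin slabs. So these Gaussians lie in a compact set, and a further subsequence has a limit $G_\infty$.

By Pinsker's inequality, the updated proportions have the same limits. The posteriors of the vanishing components thus tend to zero in $L^1(P)$, and the other posteriors tend in probability to those of $G_\infty$. Dominated convergence and (22) give $G_\infty^+=G_\infty$.

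In $\hat F$, the surviving terms converge and the other terms have nonnegative lower limit. Hence $F(G_\infty)=\hat F(G_\infty)$ is at most the initial free energy. □

**Lemma 7.** *There is $\delta>0$, depending only on $P$ and $T$, such that step 4 lowers $F$ by at least $\delta$ at every fixed point with $U(G)>\pi_*$.*

**Proof.** In this proof, $C_P$ may depend on $P$ and $T$, but not on the fixed point. We first show that $E_{\nu_i}q_i^4\le C_P$.

For a unit vector $v$, put $A_v=\sum_i\alpha_iv^T\Sigma_i^{-1}v=E(v\cdot u_I)^2$. Integration by parts under each $\nu_{ij}$ gives

$$A_v=E\big[(v\cdot u_I)\ v\cdot(-\nabla V_J+\beta(u_I-\bar u))\big]\le\sqrt{KA_v}+\beta A_v .$$

Thus $\sum_i\alpha_i\Sigma_i^{-1}\preceq4KI_s$.

The components with $|\mu_i|^2+\operatorname{tr}\Sigma_i\le2E_P|x|^2$ have total proportion at least $1/2$. Each of them satisfies

$$\log f_i(x)\ge-x^T\Sigma_i^{-1}x-C_P(1+\operatorname{tr}\Sigma_i^{-1}).$$

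Jensen's inequality over these components gives $Z(x)\ge e^{-8K\beta|x|^2}/C_P$. Since $16K\beta<1/2$, it follows that $E_PZ^{-2}\le C_P$.

Let $\tilde f_i=N(\mu_i,2\Sigma_i)$. The normalization of $q_i$ gives $q_i^4f_i^\beta\le C_P\tilde f_i^\beta$. Also $E_P\tilde f_i^{2\beta}\le(\sup p)^{2\beta}$. As $\nu_i=f_i^\beta P/Z$, the Cauchy–Schwarz inequality gives $E_{\nu_i}q_i^4\le C_P$.

By (10), $\Lambda_i(t)=\log E_{f_i}e^{tq_i}=t^2/2+O(|t|^3)$ uniformly for $|t|\le1/4$. Splitting multiplies $Z$ by $\sum_iz_i\chi_i$. Here $\chi_i=1$ for an unsplit component, and otherwise

$$\chi_i=e^{-\beta(\Lambda_i(t)+\Lambda_i(-t))/2}\cosh\Big(\beta tq_i-\tfrac\beta2\big(\Lambda_i(t)-\Lambda_i(-t)\big)\Big).$$

By Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$, the decrease of $F$ is at least

$$T\sum_i\alpha_iE_{\nu_i}\log\chi_i\ge\tfrac12t^2U(G)-C_Pt^3.$$

A small fixed $t$ gives the claim. □

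We can now prove the main result.

**Theorem 1.** *For every $K\ge1$ there is $C_0=C_0(K)$ with the following property. Let $P$ satisfy Assumption A with $k\ge2$, and let $T$ satisfy (1). Then the following hold for the mass-constrained DA-EM.*

*(i) Among configurations with any number of components, $F$ has a unique minimizer $G^*$. It is a split-stable fixed point with exactly $k$ components.*

*(ii) Every other fixed point $G$ has $U(G)>\pi_*$. In particular, $G^*$ is the only split-stable fixed point.*

*(iii) After relabeling the components of $G^*$, each of the quantities*

$$\Pr(I\ne J),\qquad|\alpha_j^*-\pi_j|,\qquad\mathrm{KL}(g_j\|f_j^*)$$

*is at most $\exp(-\Delta^2/(C_0T))$.*

**Proof.** A fixed point with $U(G)\le\pi_*$ exists. Otherwise, Lemmas 6 and 7 would let us lower $F$ indefinitely. Let $G$ be any such fixed point, with equal components merged. We show that it is the unique minimizer and has the stated properties.

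Choose a small constant $d_0=d_0(K)\le1/2$. If $d_{ij}\le d_0$, then $\Omega_i\prec4KI_s$, so $\Omega_i=\Sigma_i^{-1}$. By (7) and Lemma 1(a),

$$\mathrm{KL}(g_j\|f_i)\le d_{ij}^2,\qquad\|\log(g_j/f_i)\|_j\le\tfrac14,\qquad f_i\in\mathcal O_j. \tag{23}$$

Let $\mathcal G_j=\{i:d_{ij}\le d_0\}$ and $\rho_i=\gamma_{ij}/\pi_j$. By Lemma 4, $\rho(\mathcal G_j)\ge1-\eta\ge e^{-\beta/4}$. Since $\alpha_i\ge\pi_j\rho_i$, Jensen's inequality gives

$$Z\ge\pi_jg_j^\beta e^{-\beta R_j},\qquad R_j=\sum_{i\in\mathcal G_j}\frac{\rho_i}{\rho(\mathcal G_j)}\log\frac{g_j}{f_i}-T\log\rho(\mathcal G_j).$$

Here $\|R_j\|_j\le1/2$. In the notation of Lemma 5, it follows that $P/Z\le\sum_l\hat P_l$.

Consider the gradient function $\Psi(f)=E_P[f^\beta/Z]$. At a fixed point, $\Psi(f_i)=1$ and $\nu_i=f_i^\beta P/Z$. Lemma 5(a) gives $\Psi<1$ outside the sets $\mathcal O_j$, so every component lies in one of them. Each $\mathcal O_j$ contains a component $f_i$, because $\mathcal G_j$ is nonempty. For any $f'\in\mathcal O_j$, Lemma 5(b) and (c) give

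$$\Psi(f')=E_{\nu_i}(f'/f_i)^\beta\le1-\tfrac\beta2\mathrm{KL}(f_i\|f').$$

Hence each $\mathcal O_j$ contains exactly one component, which we label $f_j$. Moreover, $\Psi<1$ at every other Gaussian.

For any configuration $G'$, Jensen's inequality gives

$$F(G')-F(G)=-T\,E_P\log\frac{Z'}Z\ge-T\log\sum_i\alpha_i'\Psi(f_i')\ge0.$$

Equality forces every $f_i'$ to be one of the $f_j$, and it forces $Z'=Z$. The functions $f_j^\beta$ are linearly independent, so $G'=G$.

By Lemma 5(b) and Lemma 1, every quadratic $q$ satisfies

$$E_{\nu_j}q^2\le C\|q\|_j^2\le C\|q\|_{f_j}^2 . \tag{24}$$

Thus $\lambda_j\le C<T$. This proves (i) and (ii).

Finally, $d_{jj}\le d_0$, so (16) gives $d_{jl}\ge1$ for $l\ne j$. Therefore $\Pr(I\ne J)\le D\le\eta$, which also bounds $|\alpha_j-\pi_j|$. Then $\gamma_{jj}\ge\pi_*/2$, and (23) gives $\mathrm{KL}(g_j\|f_j)\le2D/\pi_*\le\eta$. □

This description of the fixed points gives global convergence.

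**Theorem 2.** *Under the assumptions of Theorem 1, the DA-EM algorithm with splitting stops after finitely many splitting rounds and returns $G^*$. This holds for every initial configuration and every choice of limit points in step 2.*

**Proof.** By Lemma 6, step 2 produces a fixed point without increasing $F$. If this point is $G^*$, the algorithm stops. Otherwise $U(G)>\pi_*$ by Theorem 1, so the algorithm continues and step 4 lowers $F$ by at least $\delta$. Since $F$ is bounded below, this happens only finitely often. □

Thus (1) is a selection rule for the final temperature. Within this range, the output does not depend on the initial values or on the earlier cooling schedule.

We next treat the update studied in [13]. There, the number of copies of a Gaussian affects the fixed point, so we do not claim uniqueness.

**Theorem 3.** *Under the assumptions of Theorem 1, put $a_*=\exp(-\Delta^2/(C_0T))$. Consider a fixed point of the Ueda–Nakano DA-EM with $U(G)\le\pi_*$ and all $\alpha_i\ge a_*$. Its Gaussians take exactly $k$ distinct values $\bar f_1,\dots,\bar f_k$. After relabeling, $\mathrm{KL}(g_j\|\bar f_j)\le a_*$ and $\Pr(f_I\ne\bar f_J)\le a_*$.*

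**Proof.** We have $\alpha_i/a_i\le c\le1/a_*$, so Lemma 4 gives $D\le\eta$. For large $C_0$, the number $\eta/a_*^3$ is again of type $\eta$.

Since $\alpha_i\min_jd_{ij}^2\le D$, every component satisfies $d_{ij}^2\le\eta$ for some $j$. By (16) this $j$ is unique, and we place $i$ in a group $\mathcal G_j$. Then (23) holds for $i\in\mathcal G_j$, and $\Pr(I\notin\mathcal G_J)\le\eta$. In particular, $\sum_{i\in\mathcal G_j}\alpha_i\ge\pi_j/2$. It remains to show that the Gaussians in a group are equal.

Put $r_i=a_i/\alpha_i$ and $A_j=\sum_{i\in\mathcal G_j}a_i$. Jensen's inequality gives $A_jP_j/Z\le\hat P_j$, where $R_j$ is the average of $\log(g_j/f_i)$ with weights $a_i/A_j$. Hence

$$\nu_i=\frac{r_if_i^\beta P}Z\le\sum_l\frac{r_i\pi_l}{A_l}\,f_i^\beta\hat P_l .$$

For $i,i'\in\mathcal G_j$, we have

$$r_i/r_{i'}=E_{\nu_i}(f_{i'}/f_i)^\beta\ge e^{-\beta\,\mathrm{KL}(f_i\|f_{i'})}\ge\tfrac12,$$

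and likewise with $i$ and $i'$ exchanged. It follows that $r_i\pi_j/A_j\le4$. For $l\ne j$, we have $r_i\pi_l/A_l\le a_*^{-3}$, because $r_i\le1/a_*$ and $A_l\ge a_*^2$.

Lemma 5(b) now gives $E_{\nu_i}q^2\le C\|q\|_j^2$, and the same holds for $i'$. Since $(f_{i'}/f_i)^\beta\nu_i=(r_i/r_{i'})\nu_{i'}$, Lemma 5(c) applies. It gives $r_i/r_{i'}<1$ unless $f_i=f_{i'}$. Exchanging $i$ and $i'$ shows that $f_i=f_{i'}$. □

Finally, the exact count persists when $P$ is replaced by the empirical distribution $P_n$ of $n$ independent observations.

**Theorem 4.** *Under the assumptions of Theorem 1, fix $a\in(0,\pi_*/2)$. Almost surely, for all large $n$, the mass-constrained DA-EM for $P_n$ has a split-stable fixed point with all proportions at least $a$, and every such fixed point has exactly $k$ distinct components. These fixed points converge to $G^*$ as $n\to\infty$.*

**Proof.** Such a fixed point has $c\le1/a$ and $\nu_i\le P_n/a$. By the strong law and the Glivenko–Cantelli theorem for slabs, its parameters eventually lie in a fixed compact set.

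On compact parameter sets, the uniform strong law applies to $\log Z$ and to the products of $z_i$ with monomials of degree at most four. So every limit point of these fixed points is a split-stable fixed point for $P$. By Theorem 1, it is $G^*$.

For large $n$, every component is therefore close to some $f_j^*$, and every $f_j^*$ has a component close to it. The moments of $\nu_i$ up to order four are then close to those of $\nu_j^*$, so (24) holds for $\nu_i$ with a larger $C$. If $f_i$ and $f_{i'}$ are close to the same $f_j^*$, then $(f_{i'}/f_i)^\beta\nu_i=\nu_{i'}$, and Lemma 5(c) gives

$$1\le1-\tfrac\beta2\mathrm{KL}(f_i\|f_{i'}).$$

Hence $f_i=f_{i'}$.

For existence, minimize the empirical free energy over a small compact neighborhood of $G^*$ among $k$-component configurations. By uniform convergence and Theorem 1(i), the minimizers converge to $G^*$. They are eventually interior, so they satisfy the stationarity equations, which are the fixed-point equations of (2)–(3). They are eventually split-stable with proportions above $a$, because $\lambda_j^*<T$ and $\alpha_j^*>a$. □

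## 4. Examples

The first example illustrates the scope of the theorems. The other three examine the upper bound on $T$, the type of separation, and the lower bound on $T$.

**Example 1.** Take $k$ equally weighted Gaussian clusters with arbitrary means. Let their covariances be diagonal, with independent entries chosen uniformly from $\{1/2,1\}$. Then $K=2$. By Hoeffding's inequality, $\Delta^2\ge s/16$ with probability at least $1-k^2e^{-s/8}$.

On this event, Theorems 1–4 apply at the absolute temperature $T=C_0(2)$ as soon as $s$ exceeds an absolute constant times $k^2$. This includes the case where all the clusters have the same center.

**Example 2.** Let $\Pi_1,\dots,\Pi_k$ project onto disjoint blocks of $s/k$ coordinates. Take $P_j=N(0,(I_s+\Pi_j)/2)$ with equal weights. Then $K=2$, $\Delta^2=s/(2k)$, and the covariance of $P$ is $\frac12(1+1/k)I_s$. For symmetric $A$,

$$\operatorname{Var}_P(x^TAx)\le2\|A\|_F^2+\frac1{4k}\sum_j(\operatorname{tr}A\Pi_j)^2\le\Big(2+\frac{\Delta^2}{2k}\Big)\|A\|_F^2 .$$

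The variance under $N[P]$ is at least $\|A\|_F^2/2$, and linear and quadratic forms are uncorrelated. Hence $\lambda(P)\le4+\pi_*\Delta^2$. At or above the temperature $4+\pi_*\Delta^2$, the algorithm started at the mass center stops there. The upper bound in (1) is thus optimal up to a factor of order $\pi_*^{-1}\log T$.

The free energy of the mass center exceeds that of the true parameters by at least

$$\Delta^2\big[k\log(1+1/k)-\log2\big]-T\log k\ge\Delta^2/10-T\log k .$$

So the mass center is a spurious split-stable fixed point whenever $4+\Delta^2/k\le T<\Delta^2/(10\log k)$. In particular, a polynomial dependence on $\pi_*$ is unavoidable.

**Example 3.** Let $P=\frac12N(-Re_1,I_s)+\frac12N(Re_1,I_s)$, where $e_1$ is the first coordinate vector. After standardization, the coordinates are independent and symmetric, with fourth moments at most 3. The covariance of $\xi$ is then diagonal with largest entry 1, so $\lambda(P)=1$.

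The mass center is therefore split-stable at every $T\ge1$. Yet its free energy exceeds that of the true parameters by at least $\frac12\log(1+R^2)-T\log2$. No separation of the means, however large, can replace the separation of the covariances.

**Example 4.** Let $P$ be a single cluster satisfying Assumption A, with a nonzero third central moment in some direction. Let $y_1$ be the standardized coordinate in this direction. The covariance matrix of $(y_1,(y_1^2-1)/\sqrt2)$ has a diagonal entry 1 and a nonzero off-diagonal entry. Hence $\lambda(P)>1$.

At $\beta=1$, the one-component solution fails the stability test. At $T\ge C_0$, it is the only fixed point, by the remark after Lemma 3. For non-Gaussian clusters, a final temperature above 1 is what prevents a single cluster from being divided.

## 5. Conclusions

The Jacobian analysis of [13] tells when DA-EM can leave the mass center. We have shown that the same test characterizes the global optimum of the mass-constrained population DA-EM, for smooth log-Sobolev clusters with separated covariances and temperatures in the range (1). Splitting the unstable components then leads from any initialization to one component per cluster. Under lower bounds on the fitted proportions, the exact count also holds at split-stable fixed points of the Ueda–Nakano update and of the large-sample algorithm.

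The results have three limitations. Step 2 is run to a limit point, so we obtain no bound on the total number of iterations. Theorem 4 gives no explicit sample size. The constant $C_0(K)$ has not been optimized, so (1) describes how the temperature should scale and does not give a numerical value.

## References

[1] A.P. Dempster, N.M. Laird, D.B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, J. R. Stat. Soc. B 39 (1977) 1–38.

[2] C.F.J. Wu, On the convergence properties of the EM algorithm, Ann. Stat. 11 (1983) 95–103.

[3] J. Xu, D. Hsu, A. Maleki, Global analysis of expectation maximization for mixtures of two Gaussians, in: Advances in Neural Information Processing Systems, 2016.

[4] C. Daskalakis, C. Tzamos, M. Zampetakis, Ten steps of EM suffice for mixtures of two Gaussians, in: Conference on Learning Theory, 2017.

[5] C. Jin, Y. Zhang, S. Balakrishnan, M.J. Wainwright, M.I. Jordan, Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences, in: Advances in Neural Information Processing Systems, 2016.

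[6] M. Zhou, W. Xu, M. Fazel, S.S. Du, Global convergence of gradient EM for over-parameterized Gaussian mixtures, arXiv:2506.06584.

[7] A. Balanov, T. Bendory, Global convergence of EM for univariate Gaussian mixtures with free weights, arXiv:2612.34252.

[8] X. Bing, D. Kong, B. Li, Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models, arXiv:2509.08237.

[9] K. Rose, Deterministic annealing for clustering, compression, classification, regression, and related optimization problems, Proc. IEEE 86 (1998) 2210–2239.

[10] N. Ueda, R. Nakano, Deterministic annealing EM algorithm, Neural Netw. 11 (1998) 271–282.

[11] M. Kloppenburg, P. Tavan, Deterministic annealing for density estimation by multivariate normal mixtures, Phys. Rev. E 55 (1997) R2089–R2092.

[12] T. Lartigue, S. Durrleman, S. Allassonnière, Deterministic approximate EM algorithm; application to the Riemann approximation EM and the tempered EM, arXiv:2003.10126.

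[13] J. Yu, C. Chaomurilige, M.-S. Yang, On convergence and parameter selection of the EM and DA-EM algorithms for Gaussian mixtures, Pattern Recognit. 77 (2018) 188–203.

[14] D. Cai, T. Campbell, T. Broderick, Finite mixture models do not reliably learn the number of components, in: International Conference on Machine Learning, 2021.

[15] K. Fukumizu, S. Akaho, S. Amari, Critical lines in symmetry of mixture models and its application to component splitting, in: Advances in Neural Information Processing Systems, 2002, pp. 889–896.

[16] I. Diakonikolas, D.M. Kane, J.C.H. Lee, A. Pensia, T. Pittas, A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm, arXiv:2305.00966.

[17] B.G. Lindsay, The geometry of mixture likelihoods: a general theory, Ann. Stat. 11 (1983) 86–94.

[18] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

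[19] F. Otto, C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, J. Funct. Anal. 173 (2000) 361–400.

[20] M. Gelbrich, On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces, Math. Nachr. 147 (1990) 185–203.
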